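# Low-rank Tensor Estimation from a Warm Start: The Exact Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate an initialization must be for low Tucker rank tensor estimation to be tractable under the tensor restricted isometry property. Suppose the initial mode-$k$ subspace is within angle $\theta_k$ of the true one. For every order $d\ge3$, we show that the critical isometry constant is
$$R_*=\Big(1+\sum_{k=1}^d\tan^2\theta_k\Big)^{1/2}\prod_{k=1}^d\cos\theta_k .$$
If the isometry constant at a sufficiently large constant multiple of the rank is below $R_*$, a polynomial-time algorithm attains the minimax error rate. Above $R_*$, no polynomial-time algorithm achieves relative error $1/4$, even without noise, unless the randomized exponential time hypothesis fails. Under the same hypothesis, the initialization radius in Luo and Zhang's analysis of Riemannian Gauss-Newton cannot be enlarged by any factor that grows with the dimension, whatever polynomial-time algorithm is used.

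## 1 Introduction

Most guarantees for low-rank tensor estimation have two parts: one produces a rough estimate, and the other shows that a local method refines it. We ask how rough the first estimate may be. Consider the model
$$\mathbf y=\mathscr A(\mathcal X^*)+\boldsymbol\varepsilon,\qquad \mathcal X^*=\mathcal S\times_1\mathbf U_1\times\cdots\times_d\mathbf U_d. \tag{1}$$
Here $\mathscr A:\mathbb R^{p_1\times\cdots\times p_d}\to\mathbb R^n$ is a known linear map, $\mathcal X^*$ has Tucker rank $\mathbf r=(r_1,\dots,r_d)$, and each $\mathbf U_k$ has orthonormal columns.

Let $\underline\lambda$ be the smallest nonzero singular value among the matricizations of $\mathcal X^*$. Luo and Zhang (2023) analyzed the Riemannian Gauss-Newton (RGN) method under the tensor restricted isometry property (TRIP). For any isometry constant $R<1$, they proved quadratic convergence to the optimal statistical error, provided that
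$$\|\mathcal X^0-\mathcal X^*\|_{\rm HS}\le\frac{(1-R)\,\underline\lambda}{4d(\sqrt d+1)}. \tag{2}$$

Condition (2) trades the quality of the design against the quality of the start. This tradeoff has no information-theoretic cause, because TRIP alone makes $\mathcal X^*$ identifiable. Any limit on improving it must be computational. We determine that limit.

### 1.1 Our Contributions

We measure an initialization $\mathbf U_1^0,\dots,\mathbf U_d^0$ by its largest principal angles:
$$\|(\mathbf I-P_{\mathbf U_k^0})\mathbf U_k\|_{\rm op}\le\sin\theta_k,\qquad k=1,\dots,d. \tag{3}$$
For $S\subseteq[d]$, define
$$\alpha_S=\prod_{k\in S}\sin\theta_k\prod_{k\notin S}\cos\theta_k,\qquad R_*(\boldsymbol\theta)^2=\sum_{|S|\le1}\alpha_S^2,\qquad \omega=1-R_*^2=\sum_{|S|\ge2}\alpha_S^2 . \tag{4}$$
If all mode-$k$ principal angles equal $\theta_k$, then $R_*^2$ is the fraction of $\|\mathcal X^*\|_{\rm HS}^2$ that leaves the initial subspaces in at most one mode.

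First, we prove a lower bound for all polynomial-time algorithms. Under the randomized exponential time hypothesis (rETH), recovery is intractable for every $d\ge3$, every $\boldsymbol\theta$ and every $R>R_*(\boldsymbol\theta)$. The hard instances are noiseless and well conditioned.

Next, we give an algorithm that succeeds for every $R<R_*(\boldsymbol\theta)$. Hence the lower bound is exact, including its constant.

Finally, we treat the distance used in (2). Under rETH, no polynomial-time algorithm has a basin of radius $g(p)\underline\lambda$ with $g(p)\to\infty$, however small the isometry constant is. Table 1 summarizes the results.

| Result | Initialization | Isometry condition | Conclusion |
|---|---|---|---|
| Luo and Zhang (2023) | (2) | $R_{3\mathbf r}\le R<1$ | optimal error, quadratic rate |
| Theorem 1 | (3) | $R_{K\mathbf r}\le R<R_*$, large constant $K$ | optimal error, polynomial time |
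| Theorem 2 | (3) | any $R>R_*$, any constant $K$ | hard under rETH |
| Theorem 3 | radius $g(p)\underline\lambda$ | any $R>0$, any constant $K$ | hard under rETH |

*Table 1: Initialization and isometry requirements for model (1).*

### 1.2 Related Literature

First, TRIP was introduced by Rauhut et al. (2017), whose analysis of iterative hard thresholding needs an extra assumption on the iterates. Later guarantees for Riemannian and scaled gradient methods combine TRIP with a good start (Cai et al., 2020; Tong et al., 2022; Luo and Zhang, 2023, 2024). Prior subspace information has been used for matrix recovery (Eftekhari et al., 2018) and tensor completion (Li and Ng, 2026). These works give sufficient conditions for particular methods. To our knowledge, no matching necessary condition on the angles was known.

Second, evidence of hardness for tensor regression has come from restricted classes of algorithms under Gaussian designs (Diakonikolas et al., 2023; Luo and Zhang, 2024). Worst-case hardness is known for low-rank tensor approximation (Hillar and Lim, 2013; Harrow and Montanaro, 2013) and for certifying restricted isometry (Bandeira et al., 2013; Weed, 2018). In our problem, both the isometry and an exact solution are promised. For matrices, a small isometry constant already permits efficient recovery with no initialization (Recht et al., 2010).

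Finally, our proofs borrow several ideas. Following greedy steps by an approximate projection is the framework of Hegde et al. (2015), and one of our steps calls the algorithm of Naor et al. (2014). Grouping Boolean variables into large symbols is standard in exponential-time lower bounds (Cygan et al., 2017). Lemma 3 is inspired by stabilizer testing (Gross et al., 2021; Arunachalam and Dutt, 2025), and Lemma 6 adapts the dependent random choice argument of Gowers (1998). Briët and Vidick (2013) exploited the weak correlation of random tripartite states with product operators, and Lemma 7 is a variant of that phenomenon.

### 1.3 Organization of the Paper

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 gives the consequences for RGN, and Section 5 concludes. The proofs are in Appendices A and B.

### 1.4 Notation and Preliminaries

From here on, $\|\cdot\|$ is the Euclidean (Hilbert-Schmidt) norm of a vector, matrix or tensor. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $\mathcal M_k$ for the mode-$k$ matricization, $\mathcal T_k$ for its inverse, and $\times_k$ for the mode-$k$ product. Constants $C_d$ depend only on $d$ and may change between lines.

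The truncated higher-order SVD $\mathcal H_{\mathbf r}$ is within a factor $\sqrt d$ of the best rank-$\mathbf r$ approximation (Hackbusch, 2012, Chapter 10). Therefore
$$\|\mathcal H_{\mathbf r}(\mathcal Z)-\mathcal X^*\|\le(\sqrt d+1)\|\mathcal Z-\mathcal X^*\|. \tag{5}$$
The noise level is
$$\xi=\sup\{\langle\mathscr A^*(\boldsymbol\varepsilon),\mathcal Z\rangle:\ \|\mathcal Z\|\le1,\ \mathcal Z\text{ has Tucker rank at most }2\mathbf r\}.$$
Luo and Zhang (2023, Theorem 2) showed that an error of order $\xi$ is unavoidable in the minimax sense.

## 2 Algorithm

### 2.1 Search Directions

Let $\mathcal X$ be the current iterate and $\mathcal G=\mathscr A^*(\mathbf y-\mathscr A(\mathcal X))$. Let $\widehat P_k$ project onto the sum $\widehat U_k$ of the column spaces of $\mathbf U_k^0$ and $\mathcal M_k(\mathcal X)$. We use three kinds of directions.

**No new mode.** Set $\mathcal D_0=\mathcal G\times_{k=1}^d\widehat P_k$.

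**One new mode.** For each $j$, let $\mathcal M_j(\mathcal D_j)$ be the rank-$r_j$ truncated SVD of $\mathcal M_j(\mathcal G\times_{k\ne j}\widehat P_k)$.

**Two new modes.** For $j<k$, let $P_{\mathbf W_j}$ project onto the row space of $\mathcal M_j(\mathcal X)$, and put
$$\mathcal L_{jk}(\mathbf B)=\mathcal M_j(\mathcal G\times_k\mathbf B^\top)P_{\mathbf W_j}.$$
Naor et al. (2014, Theorem 1 and Remark 2) give a polynomial-time algorithm that maximizes a real bilinear form over pairs of orthogonal matrices to within a factor $3$. Apply it to $\langle\mathcal L_{jk}(\mathbf B),\mathcal L_{jk}(\mathbf B')\rangle$ and keep the better of the two matrices, $\widehat{\mathbf B}$. Every contraction is a convex combination of orthogonal matrices, so
$$\|\mathcal L_{jk}(\mathbf B)\|\le\sqrt3\,\|\mathbf B\|_{\rm op}\|\mathcal L_{jk}(\widehat{\mathbf B})\|\quad\text{for all }\mathbf B. \tag{6}$$
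Set $\mathcal D_{jk}=\mathcal T_j(\mathcal L_{jk}(\widehat{\mathbf B}))\times_k\widehat{\mathbf B}$. This has the form $\mathcal X\times_j\mathbf A\times_k\widehat{\mathbf B}$, so its Tucker rank is at most that of $\mathcal X$.

Each direction satisfies $\langle\mathcal G,\mathcal D\rangle=\|\mathcal D\|^2$.

### 2.2 The Procedure

> **Algorithm 1 (Anchored Descent).** Input: $\mathbf y,\mathscr A,\mathbf r,\{\mathbf U_k^0\}$ and an integer $J$.
>
> Set $\mathcal X^{(0)}=0$. For $t=0,1,\dots$:
> 1. Set $\mathcal X=\mathcal X^{(t)}$.
> 2. Repeat $J$ times: among the directions of Section 2.1, take one of largest norm, $\mathcal D$, and replace $\mathcal X$ by $\mathcal X+\mathcal D/2$.
> 3. Set $\mathcal X^{(t+1)}=\mathcal H_{\mathbf r}(\mathcal X)$.

As usual, we treat the SVD as a polynomial-time primitive. For constant $J$, each iteration then takes polynomial time.

## 3 Theoretical Analysis

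### 3.1 Restricted Isometry and the Computational Assumption

**Definition 1 (TRIP).** The constant $R_{\mathbf s}$ is the least number such that $\big|\|\mathscr A(\mathcal Z)\|^2-\|\mathcal Z\|^2\big|\le R_{\mathbf s}\|\mathcal Z\|^2$ for all $\mathcal Z$ of Tucker rank at most $\mathbf s$.

If $\mathcal Z,\mathcal Z'$ lie in a common tensor product of subspaces of dimensions at most $\mathbf s$, it follows that
$$|\langle\mathscr A(\mathcal Z),\mathscr A(\mathcal Z')\rangle-\langle\mathcal Z,\mathcal Z'\rangle|\le R_{\mathbf s}\|\mathcal Z\|\|\mathcal Z'\|. \tag{7}$$

**Hypothesis (rETH).** For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

In the lower bounds, all inputs are rational and $\mathscr A$ is given as an explicit matrix. An algorithm *recovers* $\mathcal X^*$ if, with probability at least $2/3$, its output satisfies $\|\widehat{\mathcal X}-\mathcal X^*\|\le\|\mathcal X^*\|/4$.

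### 3.2 Main Convergence Result

**Theorem 1 (Convergence Below the Threshold).** Fix $d$, $\boldsymbol\theta\in[0,\pi/2)^d$ and $0\le R<R_*(\boldsymbol\theta)$. There are constants $J,K,C$, depending only on $(d,\boldsymbol\theta,R)$, with the following property. If (3) holds and $R_{K\mathbf r}\le R$, then Algorithm 1 satisfies
$$\|\mathcal X^{(t)}-\mathcal X^*\|\le2^{-t}\|\mathcal X^*\|+C\xi\qquad\text{for all }t\ge0.$$

No assumption is made on the condition number or the signal-to-noise ratio.

### 3.3 Optimality of the Threshold

**Theorem 2 (Hardness Above the Threshold).** Assume rETH. Fix $d\ge3$, $\boldsymbol\theta\in[0,\pi/2]^d$, $R\in(R_*(\boldsymbol\theta),1)$ and an integer $K\ge1$. No randomized polynomial-time algorithm recovers $\mathcal X^*$ from $(\mathbf y,\mathscr A,\mathbf r,\{\mathbf U^0_k\})$ on all noiseless instances satisfying (3) and $R_{K\mathbf r}\le R$.

This remains true when all dimensions are equal, all ranks are equal, and the nonzero singular values of the matricizations of $\mathcal X^*$ are within a factor $2$ of one another.

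These instances have $\xi=0$. Above the threshold, an efficient estimator therefore cannot guarantee any finite multiple of the minimax error.

**Theorem 3 (Optimal Order of the Radius).** Assume rETH. Fix $d\ge3$, $R>0$, an integer $K\ge1$ and an exponent $a$. There are a fixed rank $\mathbf r$ and a constant $C$ for which the following task has no randomized algorithm with running time $O((\text{input length})^a)$: recover $\mathcal X^*$ from noiseless measurements with $R_{K\mathbf r}\le R$, given a rank-$\mathbf r$ tensor $\mathcal X^0$ with $\|\mathcal X^0-\mathcal X^*\|\le C\underline\lambda$.

In particular, no polynomial-time algorithm has radius $g(p)\underline\lambda$, where $p=\max_k p_k$ and $g(p)\to\infty$.

**Remark 1 (Origin of the Threshold).** Split $\mathcal X^*$ according to the set $S$ of modes in which it leaves the initial subspaces. The parts with $|S|\le1$ can be searched by an SVD. Our reduction stores a satisfying assignment in every part with $|S|\ge2$ and measures those parts almost isometrically. It measures the other parts only through linear combinations that vanish at $\mathcal X^*$, and this causes distortion $R_*$.

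## 4 Implications for Riemannian Gauss-Newton

**Corollary 1 (Enlarged Initialization Region).** Let $\mathcal X^0$ have Tucker rank $\mathbf r$, and suppose $\max_k\|\mathcal M_k(\mathcal X^0-\mathcal X^*)\|_{\rm op}\le s\underline\lambda$ with $s<1$. Let
$$R^2<(1-s^2)^{d-1}\big(1+(d-1)s^2\big). \tag{8}$$
There are $K$ and $c>0$, depending only on $(d,s,R)$, such that the following holds if $R_{K\mathbf r}\le R$ and $\xi\le c\underline\lambda$. Started from the singular subspaces of $\mathcal X^0$, Algorithm 1 reaches a rank-$\mathbf r$ tensor satisfying (2) in $O(1+\log(\|\mathcal X^*\|/\underline\lambda))$ iterations. The quadratic convergence theorem of Luo and Zhang (2023) applies from that point.

We make three remarks on the critical value $s=\sin\theta$ in (8).

- **(Poorly conditioned designs.)** As $R\to1$, it is asymptotic to $\big((1-R^2)/\binom d2\big)^{1/4}$. The radius in (2) is of order $1-R$.
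- **(Nearly isometric designs.)** As $R\to0$, the critical cosine is asymptotic to $(R/\sqrt d)^{1/(d-1)}$. Nearly orthogonal initial subspaces then suffice.
- **(An example.)** For $d=3$ and $R=1/\sqrt2$, the critical angle is exactly $45^\circ$, so $s\approx0.707$. Condition (2) allows about $0.009\,\underline\lambda$, though it needs TRIP only at rank $3\mathbf r$.

## 5 Conclusion and Discussions

Under rETH, the curve $R=R_*(\boldsymbol\theta)$ separates tractable from intractable low Tucker rank estimation with a subspace warm start.

Several questions remain. First, the constant $K$ in Theorem 1 grows as $R$ approaches $R_*$. We do not know whether $K=3$ suffices, or what happens at $R=R_*$. Second, the rank in Theorem 2 grows polynomially with the dimension, and the threshold at bounded rank may differ. Third, an initial tensor also carries information about the core. For such starts, Theorem 3 gives the order of the best radius but not its constant. Finally, our designs are worst-case, so the lower bounds do not apply to Gaussian measurements.

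## Appendix A. Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Key Lemma

Fix an iterate $\mathcal X$. Write $\Delta=\mathcal X^*-\mathcal X$ and $\mathcal Y=\mathcal X^*\times_{k=1}^d\widehat P_k$.

By (3), every $u$ in the column space of $\mathbf U_k$ satisfies $\|u-\widehat P_ku\|\le\tan\theta_k\|\widehat P_ku\|$. Define $\mathbf T_k$ by $\mathbf T_k\widehat P_ku=u-\widehat P_ku$, and let it vanish on the orthogonal complement of the vectors $\widehat P_ku$. Then $\|\mathbf T_k\|_{\rm op}\le\tan\theta_k$.

For $\mathcal Z\in\bigotimes_k\widehat U_k$, put $\Lambda_j\mathcal Z=\sum_{|S|=j}\mathcal Z\times_{k\in S}\mathbf T_k$. Terms with different $S$ lie in orthogonal subspaces, and
$$\Delta=(\mathcal Y-\mathcal X)+\sum_{j\ge1}\Lambda_j\mathcal Y. \tag{9}$$

**Lemma 1 (A Direction Aligned with the Error).** There is $a\in[0,1]$ such that $\mathcal W=(\mathcal Y-\mathcal X)+\Lambda_1\mathcal Y+a\Lambda_2\mathcal X$ satisfies $\|\Delta-\mathcal W\|^2\le\omega\|\Delta\|^2$.

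**Proof.** Work in a product eigenbasis of the operators $\mathbf T_k^\top\mathbf T_k$ on $\widehat U_k$. In this basis $\Lambda_j^*\Lambda_j$ is diagonal. Its entries are elementary symmetric polynomials $e_j=e_j(t_1,\dots,t_d)$ with $0\le t_k\le\tan^2\theta_k$.

Write $e_{\ge j}=\sum_{i\ge j}e_i$. Let $y$ and $\delta$ be corresponding entries of $\mathcal Y$ and $\mathcal Y-\mathcal X$. It suffices to prove
$$e_2\big((1-a)y+a\delta\big)^2+e_{\ge3}\,y^2\le\omega\big(\delta^2+e_{\ge1}\,y^2\big). \tag{10}$$

Bars denote values at $t_k=\tan^2\theta_k$, so $\omega=\bar e_{\ge2}/\bar e_{\ge0}$. If $e_2=0$, the left side of (10) vanishes for any $a$. We may thus assume $\bar e_2\ge e_2>0$. Take $a=\omega/\bar e_2$, which is at most $1$ because $\bar e_{j+2}\le\bar e_2\bar e_j$.

For $j>i$, the ratio $e_j/e_i$ is nondecreasing in each variable. Indeed, its derivative has the sign of $e'_ie'_{j-1}-e'_{i-1}e'_j$, where primes denote the polynomials in the other variables. This is nonnegative by Newton's inequalities. Hence
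$$\frac{\omega e_{\ge1}-e_{\ge3}}{e_2}=\omega\frac{e_1}{e_2}+\omega-(1-\omega)\frac{e_{\ge3}}{e_2}\ \ge\ \frac{\omega\bar e_{\ge1}-\bar e_{\ge3}}{\bar e_2}=1-a.$$
Also $ae_2\le\omega$. Now (10) follows from $((1-a)y+a\delta)^2\le(1-a)y^2+a\delta^2$. ∎

#### A.1.2 Proof of the Theorem

If $\mathcal X$ has rank at most $i\mathbf r$, every search direction has rank at most $(i+1)\mathbf r$. All inner iterates therefore have rank at most $(2^{J+1}-1)\mathbf r$. Take $K=2^{J+1}+1$.

Put $\epsilon=R_*-R$ and $\xi_K=K^{d/2}\xi$. A tensor $\mathcal Z$ of rank at most $K\mathbf r$ is an orthogonal sum of $K^d$ tensors of rank at most $\mathbf r$. Thus $|\langle\mathscr A^*(\boldsymbol\varepsilon),\mathcal Z\rangle|\le\xi_K\|\mathcal Z\|$. The constants $c_1,c_2,C_1$ below do not depend on $J$.

Lemma 1 gives $\|\mathcal W\|\ge(1-\sqrt\omega)\|\Delta\|$ and
$$\langle\mathcal W,\Delta\rangle\ge\tfrac12\big(\|\mathcal W\|^2+R_*^2\|\Delta\|^2\big)\ge R_*\|\mathcal W\|\|\Delta\|.$$
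Both tensors lie in the product of the spaces $\widehat U_k+\operatorname{span}\mathbf U_k$. By (7),
$$\langle\mathcal G,\mathcal W\rangle\ge(\epsilon\|\Delta\|-\xi_K)\|\mathcal W\|. \tag{11}$$

Next we bound each term of $\langle\mathcal G,\mathcal W\rangle$ from above. By (9), both $\|\mathcal Y-\mathcal X\|$ and $\|\mathcal Y\times_j\mathbf T_j\|$ are at most $\|\Delta\|$. Consequently $\|\mathcal X\times_j\mathbf T_j\|\le(1+\tan\theta_j)\|\Delta\|$. The definitions of the directions and (6) give
$$\langle\mathcal G,\mathcal Y-\mathcal X\rangle\le\|\mathcal D_0\|\|\Delta\|,\qquad\langle\mathcal G,\mathcal Y\times_j\mathbf T_j\rangle\le\|\mathcal D_j\|\|\Delta\|,$$
$$\langle\mathcal G,\mathcal X\times_j\mathbf T_j\times_k\mathbf T_k\rangle=\langle\mathcal L_{jk}(\mathbf T_k),\mathbf T_j\mathcal M_j(\mathcal X)\rangle\le\sqrt3\tan\theta_k(1+\tan\theta_j)\|\mathcal D_{jk}\|\|\Delta\|.$$
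Comparing with (11), the chosen direction satisfies $\|\mathcal D\|\ge c_1(\epsilon\|\Delta\|-\xi_K)$ for some $c_1\in(0,1]$.

Let $e(\mathcal X)=\frac12\|\mathbf y-\mathscr A(\mathcal X)\|^2-\frac12\|\boldsymbol\varepsilon\|^2$. Since $1-R\ge\epsilon$,
$$\tfrac\epsilon4\|\Delta\|^2-\xi_K^2/\epsilon\le e(\mathcal X)\le2\|\Delta\|^2+\xi_K^2.$$
With $c_2=c_1^2\epsilon^2/16$, we obtain
$$e(\mathcal X+\mathcal D/2)\le e(\mathcal X)-\tfrac14\|\mathcal D\|^2\le(1-c_2)\,e(\mathcal X)+\xi_K^2.$$
After $J$ steps, the squared error is at most $(8/\epsilon)(1-c_2)^J\|\mathcal X^{(t)}-\mathcal X^*\|^2+C_1\xi_K^2$. Choose $J\ge1$ so that the first coefficient is at most $(2\sqrt d+2)^{-2}$. Then (5) gives
$$\|\mathcal X^{(t+1)}-\mathcal X^*\|\le\tfrac12\|\mathcal X^{(t)}-\mathcal X^*\|+(\sqrt d+1)\sqrt{C_1}\,\xi_K,$$
and the theorem follows by induction. ∎

### A.2 Proof of Corollary 1

A unit vector in the column space of $\mathbf U_k$ equals $\mathcal M_k(\mathcal X^*)z$ for some $\|z\|\le1/\underline\lambda$. It is within distance $s$ of $\mathcal M_k(\mathcal X^0)z$. So (3) holds with $\sin\theta_k=s$, and (8) says that $R<R_*$. Apply Theorem 1. An iterate satisfying (2) has rank exactly $\mathbf r$ by Weyl's inequality. ∎

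### A.3 Key Lemmas for the Lower Bounds

Let $\varphi$ be a 3-CNF on $N$ variables with exactly one satisfying assignment. We use integers $2\le b\le\ell<q$, where $q$ is a prime larger than an absolute constant. They are chosen in Section A.4. Write $\mathbb F=\mathbb F_q$.

We use the Schwartz-Zippel lemma throughout: a nonzero polynomial of degree $j$ vanishes on at most a fraction $j/q$ of a grid with side $q$.

#### A.3.1 Assignments as Partitions

Split the variables into $m=\lceil N/b\rceil$ groups of size $b$, padding with variables forced to be zero. An assignment is then a map $\phi:[m]\to\mathbb B=\{0,1\}^b$. Let $\phi^*$ be the satisfying one.

A clause consists of a triple of groups and a *type* $\tau$, which lists the positions and signs of its literals. Add one always-true type, with a clause $(i,i,i)$ for each $i\in[m]$.

For $\mathbf c\in\mathbb B^3$, let $n_\tau(\mathbf c)$ count the type-$\tau$ clauses whose groups $\phi^*$ maps to $\mathbf c$. For fixed $b$, the table $(n_\tau(\mathbf c))$ has only $\mathrm{poly}(N)$ possible values. The reduction will try all of them, so we treat it as known.

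On $\Omega=[m]\sqcup\mathbb B$, define signed measures on triples by
$$\mu_\tau=\sum_{\text{clauses }(i_1,i_2,i_3)\text{ of type }\tau}\delta_{(i_1,i_2,i_3)}-\sum_{\mathbf c\in\mathbb B^3}n_\tau(\mathbf c)\,\delta_{\mathbf c}.$$
Call a partition $\sigma$ of $\Omega$ *admissible* if every $\mu_\tau$ gives mass zero to every product of three classes. Coarsening a partition preserves admissibility.

The always-true type forces each class of an admissible partition to meet $\mathbb B$. If the partition also separates the points of $\mathbb B$, it defines an assignment with the same counts as $\phi^*$. That assignment satisfies $\varphi$, so it equals $\phi^*$. We call this partition $\sigma^*$.

Let $V_\sigma\subseteq\mathbb F^\Omega$ be the space of functions constant on the classes of $\sigma$. For $t\in[\ell]$, define the disjoint sets
$$O_t=\Big\{v\in\mathbb F^\Omega:\ v(c)=\sum_{j=0}^{b-1}c_jt^j\text{ for all }c\in\mathbb B\Big\},\qquad O=\bigcup_{t\in[\ell]}O_t.$$
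They have three properties.

- **(P1)** $|O_t\cap V_\sigma|\le1$ for every admissible $\sigma$, because every class meets $\mathbb B$.
- **(P2)** $O_t\cap V_{\sigma^*}$ consists of exactly one vector $v_t^*$.
- **(P3)** $|O\cap V_\sigma|\le b$ for every admissible $\sigma\ne\sigma^*$. Such a partition merges two strings of $\mathbb B$, and their polynomials agree at fewer than $b$ points.

#### A.3.2 Partitions as Rank-one Matrices

Let $\Gamma=\mathbb F^\Omega\times\mathbb F^\Omega$, with the bilinear form $[(u,w),(u',w')]=u\cdot w'+u'\cdot w$. Orthogonal complements in $\Gamma$ and the unitary Fourier transform $f\mapsto\hat f$ refer to this form.

Let $\Xi\subseteq\Gamma$ consist of the pairs $(u,w)$ such that the level sets of $u$ form an admissible partition and
$$w\cdot\mathbf 1=w\cdot u=w\cdot u^2=0, \tag{12}$$
where the square is entrywise. We define two real vector spaces.

- $H$ consists of the functions $f$ on $\Gamma$ that are supported on $\Xi$, invariant under multiplication by $\mathbb F^\times$, and satisfy $\hat f=f$.
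- $W$ consists of the symmetric $\Gamma\times\Gamma$ matrices $F$ whose columns lie in $H$ and which satisfy $F(z+tz',z')=F(z,z')$ for all $z,z'\in\Gamma$ and $t\in\mathbb F$.

On $\mathbb F^\times$-invariant functions, the Fourier character may be replaced by its average over $\mathbb F^\times$, which is $1$ or $-1/(q-1)$. Both spaces are therefore defined by explicit rational linear equations.

Let $\mathrm{Av}_L$ average a function over the cosets of a subspace $L$, and write $\mathrm{Av}_z=\mathrm{Av}_{\mathbb Fz}$. By Parseval's identity,
$$\|\mathrm{Av}_Lf\|=\|f\,1_{L^\perp}\|\qquad(f\in H). \tag{13}$$

For admissible $\sigma$, let $V_\sigma^\circ$ be the annihilator of $V_\sigma$ under the dot product. Put
$$L_\sigma=V_\sigma\times V_\sigma^\circ,\qquad x_\sigma=|L_\sigma|^{-1/2}\,1_{L_\sigma},\qquad X_\sigma=x_\sigma x_\sigma^\top.$$
Then $L_\sigma=L_\sigma^\perp\subseteq\Xi$, so $x_\sigma\in H$ and $X_\sigma\in W$. The $L_\sigma$ are distinct subspaces of equal dimension, so
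$$0\le\langle X_\sigma,X_{\sigma'}\rangle\le q^{-2}\qquad(\sigma\ne\sigma'). \tag{14}$$

**Lemma 2 (Subspaces Dense in $\Xi$).** Suppose more than a fraction $7/q$ of a subspace $L$ lies in $\Xi$. Suppose also that more than a fraction $2/q$ of some coset of $L^\perp$ lies in $\Xi$. Then $L=L_\sigma$ for an admissible $\sigma$.

**Proof.** The polynomials in (12) vanish identically on $L$, so $L\subseteq L^\perp$. The quadratic $[z,z]$ vanishes identically on the coset, so its top-degree part vanishes on $L^\perp$. Hence $L=L^\perp$.

Let $V$ be the projection of $L$ to the first component. Then $0\times V^\circ\subseteq L$, and (12) shows that $\mathbf 1,u^2\in V$ for all $u\in V$. Thus $V$ is a unital subalgebra of $\mathbb F^\Omega$. It contains the indicators of the level sets of its elements, so $V=V_\sigma$ for some partition $\sigma$.

For distinct classes $A,A'$, take $(1_A,w),(1_{A'},w')\in L$. By (12), $(tw+w')\cdot(t^21_A+1_{A'})=0$ for all $t$. The coefficient of $t$ gives $w\cdot1_{A'}=0$, and (12) also gives $w\cdot1_A=0$. Hence $w\in V^\circ$, and $L=V\times V^\circ$.

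Suppose $\sigma$ is not admissible. Then for some $\tau$ the real polynomial
$$\sum_{A_1,A_2,A_3}\mu_\tau(A_1\times A_2\times A_3)\,u_{A_1}u_{A_2}^2u_{A_3}^4$$
is nonzero, because distinct triples of classes give distinct monomials. Read the values of $u\in V$ as integers in $\{0,\dots,q-1\}$. The polynomial vanishes whenever the level sets of $u$ form an admissible partition. So at most a fraction $7/q$ of $L$ lies in $\Xi$, a contradiction. ∎

From now on, $\sigma$ ranges over admissible partitions. The next lemma shows that the $X_\sigma$ account for all large eigenvalues of matrices in $W$.

**Lemma 3 (Spectrum of Matrices in $W$).** There is an absolute constant $c_0\in(0,1/4]$ such that, with $\zeta=q^{-c_0}$, every $F\in W$ satisfies:

(a) $\|Fx_\sigma-\langle F,X_\sigma\rangle x_\sigma\|\le\sqrt{2/q}\,\|F\|$ for every $\sigma$;

(b) $\|F\|_{\rm op}\le\max_\sigma|\langle F,X_\sigma\rangle|+\zeta\|F\|$.

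**Proof.** Assume $\|F\|=1$. On a coset of $L_\sigma$ other than $L_\sigma$, the function $[z,z]$ is affine and nonconstant. At most a fraction $1/q$ of such a coset lies in $\Xi$. By (13) and Cauchy-Schwarz,
$$\|g1_{L_\sigma}\|^2=\|\mathrm{Av}_{L_\sigma}g\|^2\le\langle g,x_\sigma\rangle^2+\|g\|^2/q\qquad(g\in H). \tag{15}$$

(a) The vector $g=Fx_\sigma-\langle F,X_\sigma\rangle x_\sigma$ lies in $H$ and is orthogonal to $x_\sigma$. Column $z'$ of $F$ is fixed by $\mathrm{Av}_{z'}$, so
$$\|g\|^2=\sum_{z'}x_\sigma(z')\langle F(\cdot,z'),\mathrm{Av}_{z'}g\rangle\le\big(\mathbb E_{z'\in L_\sigma}\|\mathrm{Av}_{z'}g\|^2\big)^{1/2}.$$
By (13), the expectation is at most $\|g1_{L_\sigma}\|^2+\|g\|^2/q$. By (15), this is at most $2\|g\|^2/q$, which proves (a).

(b) Let $f$ be a unit eigenvector with eigenvalue $\lambda$, where $|\lambda|=\|F\|_{\rm op}$. We may assume $|\lambda|>\zeta$. Then $f\in H$.

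*Step 1: a level set of $f$ has many additive relations.* Put $f_{z'}=|f|\,1\{|f|\ge|f(z')|\}$. The symmetry and column invariance of $F$ give
$$|\lambda|\le2\sum_{z'}|f(z')|\,\big\langle|F(\cdot,z')|,\mathrm{Av}_{z'}f_{z'}\big\rangle.$$
Since $f_{z'}$ is $\mathbb F^\times$-invariant, $\|\mathrm{Av}_{z'}f_{z'}\|^2\le1/q+\sum_zf_{z'}(z)f_{z'}(z+z')$. By Cauchy-Schwarz,
$$\lambda^2/8\le\lambda^2/4-1/q\le\sum_{z,z'}f(z')^2f_{z'}(z)f_{z'}(z+z'). \tag{16}$$

For $i\ge0$, let $A_i=\{2^{-i-1}<|f|\le2^{-i}\}$ and $a_i=4^{-i}|A_i|$. Then $\sum_ia_i\le4$. Let $\delta_{ijl}$ be the fraction of pairs in $A_i\times A_j$ whose difference lies in $A_l$, and write $e=2l-i-j$. The right side of (16) is at most
$$\sum_l\sum_{i,j\le l}a_ia_j\delta_{ijl}2^{-e},\qquad\text{while}\qquad\sum_l\sum_{i,j\le l}(a_i+a_j)2^{-e/2}\le100.$$
Hence some triple satisfies $\min(a_i,a_j)\,\delta_{ijl}\,2^{-e/2}\ge\gamma_0:=\lambda^2/800$.

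For this triple, the number of pairs counted is $a_ia_j\delta_{ijl}4^{-e}16^l\ge\gamma_0^416^{l-1}$. Let $A=\{|f|>2^{-l-1}\}$. It follows that $\gamma_0^24^{l-1}\le|A|\le4^{l+1}$. Moreover, at least a fraction $\gamma=\gamma_0^4/256$ of the pairs in $A^2$ have their difference in $A$.

*Step 2: the level set is close to some $L_\sigma$.* Put $\varkappa=2^{14}\gamma^{-6}$. Both $\gamma_0$ and $1/\varkappa$ are constant multiples of fixed powers of $|\lambda|$. For small enough $c_0$ and large $q$, we therefore have $q>\varkappa^5+1$ and $\gamma_0^2/(16\varkappa)\ge q^{-1/10}$.

Lemma 6 in Appendix B gives a subspace $L$ with $|A\cap L|\ge\max(|A|,|L|)/\varkappa$. Hence at least a fraction $q^{-1/10}$ of $L$ lies in $\Xi$, and
$$\|\mathrm{Av}_{L^\perp}f\|^2=\|f1_L\|^2\ge q^{-1/10}.$$
Since $f$ is supported on $\Xi$, Cauchy-Schwarz shows that some coset of $L^\perp$ has at least a fraction $q^{-1/10}$ in $\Xi$. By Lemma 2, $L=L_\sigma$.

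Now (15) gives $|\langle f,x_\sigma\rangle|\ge q^{-1/10}$. Taking the inner product of the vector in (a) with $f$, we get $|\lambda-\langle F,X_\sigma\rangle|\le\sqrt2\,q^{-2/5}\le\zeta$. ∎

For any matrix $F$ with $\|F\|\le1$, let $I(F)=\{\sigma:|\langle F,X_\sigma\rangle|\ge\zeta\}$. By (14), the Gram matrix of at most $q^2$ of the $X_\sigma$ has spectral norm at most $2$. This forces $|I(F)|\le2/\zeta^2<q^2$. Hence, for every matrix $F'$,
$$\sum_{\sigma\in I(F)}\langle F',X_\sigma\rangle^2\le2\|F'\|^2,\qquad\sum_{\sigma\in I(F)}|\langle F,X_\sigma\rangle|\le2/\zeta. \tag{17}$$

**Lemma 4 (Products in $W$).** Let $s\ge3$ and let $F_1,\dots,F_s\in W$ have norm at most $1$. Then
$$\Big\|F_1\cdots F_s-\sum_{\sigma\in I(F_1)}\Big(\prod_{i=1}^s\langle F_i,X_\sigma\rangle\Big)X_\sigma\Big\|_*\le5s\zeta.$$
In particular, reordering the factors changes the trace of the product by at most $10s\zeta$.

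**Proof.** Let $E=F_1-\sum_{\sigma\in I(F_1)}\langle F_1,X_\sigma\rangle X_\sigma\in W$. By (14) and (17), $\|E\|\le3$ and $|\langle E,X_\sigma\rangle|\le2\zeta$ for all $\sigma$. Lemma 3(b) gives $\|E\|_{\rm op}\le5\zeta$. Since $\|F_2F_3\|_*\le1$, we get $\|EF_2\cdots F_s\|_*\le5\zeta$.

Repeated use of Lemma 3(a) shows that $X_\sigma F_2\cdots F_s$ is within $s\sqrt{2/q}$ of $\prod_{i\ge2}\langle F_i,X_\sigma\rangle X_\sigma$ in nuclear norm. By (17), these errors contribute at most $3s\zeta$ in total. This proves the bound. For the last claim, rotate each trace so that $F_1$ comes first. ∎

#### A.3.3 An Isometric Measurement with a Known Outcome

Let $\mathbb M=\mathbb R^{\Gamma\times\Gamma}$. Let $\mathbb T_s$ be the space of arrays $T=(T_{\mathbf v})_{\mathbf v\in O^d}$ with $T_{\mathbf v}\in\mathbb M^{\otimes s}$. We write $\mathbf v_{-k}$ for $\mathbf v$ with its $k$th entry deleted. For $\mathbf t\in[\ell]^d$, put $O_{\mathbf t}=\prod_kO_{t_k}$ and $\mathbf v^*(\mathbf t)=(v^*_{t_1},\dots,v^*_{t_d})$. The unit array that stores the solution is
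$$T_s^*=\ell^{-d/2}\sum_{\mathbf t\in[\ell]^d}e_{\mathbf v^*(\mathbf t)}\otimes X_{\sigma^*}^{\otimes s}.$$

Say that $\sigma$ *contains* $\mathbf v$ if all $v_k$ lie in $V_\sigma$. Let $W_{\mathbf v}\subseteq W$ consist of the matrices supported on rows and columns $(u,w)$ with $w\cdot v_k=0$ for all $k$. If $\sigma$ contains $\mathbf v$, then $X_\sigma\in W_{\mathbf v}$. Otherwise at most a fraction $1/q$ of $L_\sigma$ satisfies these equations, so
$$|\langle F,X_\sigma\rangle|\le\|F\|/q\qquad(F\in W_{\mathbf v}). \tag{18}$$

Let $\Pi_{\mathbf v}$ project onto $W_{\mathbf v}$, and put $\widetilde T_{\mathbf v}=\Pi_{\mathbf v}^{\otimes s}T_{\mathbf v}$. Let $\mathsf m$ be the linear map $F_1\otimes\cdots\otimes F_s\mapsto F_1\cdots F_s$. Let $\mathsf C$ be the orthogonal map that cyclically shifts the column indices of the factors. For symmetric matrices,
$$\Big\langle\bigotimes_iF_i,\ \mathsf C\bigotimes_iF_i'\Big\rangle=\operatorname{tr}(F_1F_1'\cdots F_sF_s'). \tag{19}$$

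Put $Y_{\mathbf t}=\sum_{\mathbf v\in O_{\mathbf t}}\mathsf m(\widetilde T_{\mathbf v})$ and $Y=\sum_{\mathbf t}Y_{\mathbf t}$. For $3\le s\le d+1$, define
$$\mathscr B_sT=\Big(T-\widetilde T,\quad\tfrac1{\sqrt2}(\widetilde T_{\mathbf v}-\mathsf C\widetilde T_{\mathbf v})_{\mathbf v},\quad(Y_{\mathbf t}-\ell^{-d}Y)_{\mathbf t},\quad\ell^{-d/2}\operatorname{tr}Y\Big),$$
$$\mathscr E_{s,1}T=(\mathsf m\widetilde T_{\mathbf v})_{\mathbf v}\in\mathbb T_1,\qquad\mathscr E_{s,2}T=((\mathrm{id}\otimes\mathsf m)\widetilde T_{\mathbf v})_{\mathbf v}\in\mathbb T_2.$$
In the last map, $\mathsf m$ multiplies the final $s-1$ factors. These maps depend only on $\varphi$ and the table of counts. By (P2),
$$\mathscr B_sT_s^*=(0,0,0,1),\qquad\mathscr E_{s,j}T_s^*=T_j^*. \tag{20}$$

Call $T\in\mathbb T_s$ *compressible* if, for some $S\subseteq[d]$ with $|S|=s-1\ge2$,
$$T_{\mathbf v}=\Big(\bigotimes_{k\in S}D_{k,\mathbf v_{-k}}\otimes\mathrm{id}\Big)T'_{\mathbf v}\quad\text{with }\|T'\|\le1. \tag{21}$$
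Here the operators $0\preceq D_{k,\mathbf o}\preceq\mathrm{id}$ on $\mathbb M$ must satisfy $\sum_{\mathbf o\in O^{d-1}}\operatorname{tr}D_{k,\mathbf o}^2\le\beta:=K\ell^{d-1}$ for each $k\in S$. Section A.4 derives this structure from a bound on the Tucker rank.

**Lemma 5 (Isometry on Compressible Arrays).** Let $\eta=C_d(K\sqrt{b/\ell}+\zeta\beta^d)$. Every compressible $T$ satisfies
$$\big|\|\mathscr B_sT\|^2-\|T\|^2\big|\le\eta,\qquad\|\mathscr E_{s,j}T\|^2\le\|T\|^2+\eta\quad(j=1,2).$$

**Proof.** Relabel so that $S=[s-1]$. Let $D_{k,\mathbf o}$ have eigenvalues $\rho_{k,\mathbf o,a}$ and orthonormal eigenvectors $E_{k,\mathbf o,a}$. Given $\mathbf v$ and $\mathbf a=(a_k)_{k\in S}$, write $\rho_k$ and $E_k$ for their values at $(k,\mathbf v_{-k},a_k)$. Then
$$\widetilde T_{\mathbf v}=\sum_{\mathbf a}\Big(\prod_k\rho_k\Big)\,\Pi_{\mathbf v}E_1\otimes\cdots\otimes\Pi_{\mathbf v}E_{s-1}\otimes\Pi_{\mathbf v}T'_{\mathbf v,\mathbf a},\qquad\sum_{\mathbf v,\mathbf a}\|T'_{\mathbf v,\mathbf a}\|^2\le1.$$
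The pair $(\mathbf v_{-1},\mathbf v_{-2})$ determines $\mathbf v$. By Cauchy-Schwarz,
$$\sum_{\mathbf v,\mathbf a}\Big(\prod_k\rho_k\Big)\|T'_{\mathbf v,\mathbf a}\|\le\beta^{d/2}. \tag{22}$$
So $\widetilde T$ is a combination of product terms whose factors have norm at most $1$, with total weight at most $\beta^{d/2}$.

Expanding the definition of $\mathscr B_s$ gives
$$\|\mathscr B_sT\|^2-\|T\|^2=\underbrace{\sum_{\mathbf t}\|Y_{\mathbf t}\|^2-\sum_{\mathbf v}\langle\widetilde T_{\mathbf v},\mathsf C\widetilde T_{\mathbf v}\rangle}_{\rm(A1)}+\underbrace{\ell^{-d}\big((\operatorname{tr}Y)^2-\|Y\|^2\big)}_{\rm(A2)}.$$

*Bound on (A1).* Expand it over pairs of product terms. There are two kinds of pairs.

- Two terms with the same $\mathbf v$ contribute, by (19), the difference of two traces of the same $2s$ matrices. This is at most $C_d\zeta$ in absolute value by Lemma 4.
- Two terms with $\mathbf v\ne\mathbf v'$ in the same $O_{\mathbf t}$ contribute one trace. Rotate it to start with a factor $F\in W_{\mathbf v}$. By (18), each $\sigma\in I(F)$ contains $\mathbf v$. By (P1), it cannot contain $\mathbf v'$. Lemma 4, (17) and (18) then bound the trace by $2/(\zeta q)+10s\zeta\le C_d\zeta$.

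By (22), $|{\rm(A1)}|\le C_d\zeta\beta^d$.

*Bound on $\mathscr E_{s,j}$.* The first case above shows that $\|\mathscr E_{s,1}T\|^2$ is within $C_d\zeta\beta^d$ of $\sum_{\mathbf v}\langle\widetilde T_{\mathbf v},\mathsf C\widetilde T_{\mathbf v}\rangle\le\|T\|^2$. For $\mathscr E_{s,2}$, use $\mathrm{id}\otimes\mathsf C$ in place of $\mathsf C$. The traces then have $2(s-1)\ge4$ factors, so Lemma 4 still applies.

*Bound on (A2).* By Lemma 4 and (22), $\|Y-\sum_\sigma y_\sigma X_\sigma\|_*\le5s\zeta\beta^{d/2}$, where
$$y_\sigma=\sum_{\mathbf v,\mathbf a}1\{\sigma\text{ contains }\mathbf v,\ \sigma\in I(E_1)\}\ \Big(\prod_k\rho_k\langle E_k,X_\sigma\rangle\Big)\langle T'_{\mathbf v,\mathbf a},X_\sigma\rangle.$$
Let $\Sigma$ be a family of partitions with $|O\cap V_\sigma|\le h$ for all $\sigma\in\Sigma$. Apply Cauchy-Schwarz over the triples $(\sigma,\mathbf v,\mathbf a)$ with $\sigma\in\Sigma$ that the indicator selects.

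- The squares of $\langle T'_{\mathbf v,\mathbf a},X_\sigma\rangle$ sum to at most $2$, by (17).
- The squares of the products sum to at most $2h\beta$. Indeed, summing over $a_k$ for each $k\ge2$ gives $\|D_{k,\mathbf v_{-k}}X_\sigma\|^2\le1$. For fixed $\sigma$ and $\mathbf v_{-1}$, there are at most $h$ choices of $v_1$. The sum over $\sigma\in I(E_1)$ then gives at most $2\rho_1^2$, by (17). Finally, $\sum_{\mathbf v_{-1},a_1}\rho_1^2\le\beta$.

Thus $\sum_{\sigma\in\Sigma}|y_\sigma|\le2\sqrt{h\beta}$. Use $h=\ell$ for $\{\sigma^*\}$ and, by (P3), $h=b$ for all other partitions. We obtain $\ell^{-d/2}Y=yX_{\sigma^*}+Y'$ with
$$|y|\le2\sqrt K,\qquad\|Y'\|_*\le2\sqrt{Kb/\ell}+5s\zeta\beta^{d/2}.$$
Since $\operatorname{tr}X_{\sigma^*}=\|X_{\sigma^*}\|=1$, the terms $y^2$ cancel in (A2). Hence $|{\rm(A2)}|\le4|y|\|Y'\|_*+2\|Y'\|_*^2$, which completes the proof. ∎

### A.4 Proof of Theorem 2

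**Step 1: parameters.** Decrease the angles slightly, so that they are below $\pi/2$, have rational sines and cosines, and still satisfy $R_*<R$. Then $0<R_*<1$.

Given a large $b$, choose a perfect square $\ell=O(b)$ and a prime $q=b^{O(1)}$ such that $2^{d+2}\eta\le R-R_*$. The implied constants do not depend on $b$.

Let $M$ be a power of $4$ of order $|\Gamma|^{C_d}$, with $C_d$ large. Take orthonormal tensors $\mathcal C_a\in(\mathbb R^M)^{\otimes d}$ from Lemma 7 in Appendix B, indexed by the standard basis of $\mathbb R^{O^d}\otimes\mathbb M$. They define an isometry $\mathcal C$ on that space. We work on the event of that lemma.

**Step 2: the tensor and the initialization.** Each mode is the space $\mathbb K\otimes\mathbb R^M$, where
$$\mathbb K=\mathbb R^{[\ell]^{d-1}}\oplus\big(\mathbb R^{O^{d-1}}\otimes\mathbb M\big).$$
Identify the tensor space with $\mathbb K^{\otimes d}\otimes(\mathbb R^M)^{\otimes d}$. Let $\mathbf U_k^0$ span $\mathbb R^{[\ell]^{d-1}}\otimes\mathbb R^M$, which has dimension $r=\ell^{d-1}M$. Put
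$$z_{k,\mathbf t}=\cos\theta_k\,e_{\mathbf t_{-k}}+\sin\theta_k\,e_{\mathbf v^*(\mathbf t)_{-k}}\otimes X_{\sigma^*},$$
$$\mathcal X^*=\ell^{-d/2}\sum_{\mathbf t}z_{1,\mathbf t}\otimes\cdots\otimes z_{d,\mathbf t}\otimes\mathcal C(e_{\mathbf v^*(\mathbf t)}\otimes X_{\sigma^*}).$$

The vector $z_{k,\mathbf t}$ depends only on $\mathbf t_{-k}$, and distinct values of $\mathbf t_{-k}$ give orthonormal vectors. Because $d\ge3$, the modes other than $k$ determine $\mathbf t$. Therefore
$$\mathcal M_k(\mathcal X^*)\mathcal M_k(\mathcal X^*)^\top=\ell^{-d}\sum_{\mathbf t}z_{k,\mathbf t}z_{k,\mathbf t}^\top\otimes G_{k,\mathbf t},$$
where $G_{k,\mathbf t}$ is the mode-$k$ Gram matrix of $\mathcal C(e_{\mathbf v^*(\mathbf t)}\otimes X_{\sigma^*})$.

By Lemma 7(ii) and the choice of $M$, the eigenvalues of $G_{k,\mathbf t}$ lie in $[1/(2M),2/M]$. So $\mathcal X^*$ is a unit tensor of rank $(r,\dots,r)$ whose nonzero squared singular values lie in $[1/(2r),2/r]$. All principal angles between $\mathbf U_k$ and $\mathbf U_k^0$ equal $\theta_k$.

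**Step 3: the measurements.** For $S\subseteq[d]$, define $\iota_S$ on $\mathbb T_{|S|+1}$ as follows. For $\mathbf v\in O_{\mathbf t}$, let
$$\iota_S\Big(e_{\mathbf v}\otimes\bigotimes_{k\in S}F_k\otimes F\Big)=g_1\otimes\cdots\otimes g_d\otimes\mathcal C(e_{\mathbf v}\otimes F),\qquad g_k=\begin{cases}e_{\mathbf v_{-k}}\otimes F_k,&k\in S,\\ e_{\mathbf t_{-k}},&k\notin S.\end{cases}$$
These maps are isometries with orthogonal ranges, and $\mathcal X^*=\sum_S\alpha_S\,\iota_ST^*_{|S|+1}$.

For a tensor $\mathcal Z$, write $T_S=\iota_S^*\mathcal Z$ and $T_{\rm low}=(T_{S'})_{|S'|\le1}$. Define
$$E=\Big(\frac{\alpha_{S'}}{R_*\sqrt\omega}\sum_{|S|\ge2}\alpha_S\,\mathscr E_{|S|+1,|S'|+1}T_S\Big)_{|S'|\le1},$$
$$\mathscr A(\mathcal Z)=\Big(\mathcal Z-\sum_S\iota_ST_S,\quad(\mathscr B_{|S|+1}T_S)_{|S|\ge2},\quad\sqrt\omega\,T_{\rm low}-R_*E\Big).$$
By (20), every coordinate of $\mathscr A(\mathcal X^*)$ is zero except for the trace coordinates, which equal $\alpha_S$. Thus $\mathbf y$, $\mathscr A$ and $\mathbf U_k^0$ can be written down without knowing $\phi^*$.

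The instance can be made rational. The trace coordinates are already rational, and the remaining coordinates have a rational Gram matrix. An exact $LDL^\top$ factorization expresses that matrix as a sum of rational rank-one terms with positive rational weights. By binary expansion, each weight is a sum of polynomially many rational squares. This gives rational rows with the same Gram matrix, and they also vanish on $\mathcal X^*$.

**Step 4: low rank implies compressibility.** Let $\|\mathcal Z\|=1$, with Tucker rank at most $K\mathbf r$. Let $Q_k$ project onto its mode-$k$ column space. Fix $S$ with $|S|\ge2$. Let $Q$ act as $Q_k$ in the modes $k\in S$ and as the identity elsewhere, so that $T_S=\iota_S^*Q\mathcal Z$.

View $Q_k$ as a matrix of $M\times M$ blocks, each of which is a contraction. Replacing each block by its trace divided by $M$ gives an operator on $\mathbb K$. This operator lies between $0$ and $\mathrm{id}$ and has trace at most $Kr/M=\beta$. Let $D_{k,\mathbf o}^2$ be its compression to $e_{\mathbf o}\otimes\mathbb M$, and let $D$ be the resulting block-diagonal operator in (21).

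By Lemma 7(i), each entry of $\iota_S^*Q\iota_S-D^2$ is at most $C_dM^{-1/2}$ in absolute value. With $\delta^2=C_dM^{-1/2}\dim\mathbb T_{d+1}$, it follows that
$$\iota_S^*Q\iota_S\preceq(D+\delta\,\mathrm{id})^2.$$
Hence $T'=(D+\delta\,\mathrm{id})^{-1}T_S$ has norm at most $1$. So $T_S$ is within $\delta$ of the compressible array $DT'$.

The operator norms of $\mathscr B_s$ and $\mathscr E_{s,j}$ are bounded by a power of $|\Gamma|$ depending only on $d$. By the choice of $M$, for large $N$ both bounds of Lemma 5 hold for $T_S$ with $2\eta$ in place of $\eta$.

**Step 5: the isometry constant.** By Step 4, (4) and Cauchy-Schwarz,
$$\|E\|^2\le\sum_{|S|\ge2}\|T_S\|^2+2^{d+1}\eta.$$
Also by Step 4, $\|\mathscr A(\mathcal Z)\|^2-1$ is within $2^{d+1}\eta$ of
$$\|\sqrt\omega\,T_{\rm low}-R_*E\|^2-\|T_{\rm low}\|^2=R_*\Big(R_*\|E\|^2-2\sqrt\omega\,\langle E,T_{\rm low}\rangle-R_*\|T_{\rm low}\|^2\Big).$$
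The quadratic form in parentheses has eigenvalues $\pm\sqrt{R_*^2+\omega}=\pm1$. Since $\|E\|^2+\|T_{\rm low}\|^2\le1+2^{d+1}\eta$, we conclude that
$$R_{K\mathbf r}\le R_*+2^{d+2}\eta\le R.$$

**Step 6: decoding.** Suppose $\|\widehat{\mathcal X}-\mathcal X^*\|\le1/4$, and write $L=L_{\sigma^*}$. Consider the fibers of the arrays $\iota_S^*\mathcal X^*$ along their last $\Gamma$ index. Each nonzero fiber is a known multiple of $1_L$. By averaging, one of the corresponding fibers of $\iota_S^*\widehat{\mathcal X}$ has relative error at most $1/4$.

Threshold that fiber at half the known multiple. This gives a set $A$ with $|A\triangle L|\le|L|/4$. For $i\in[m]$ and $c\in\mathbb B$, count the points $(u,w)\in A$ with $u_i=u_c$. The count is at least $3|L|/4$ if $c=\phi^*(i)$, and at most $(1/4+1/q)|L|$ otherwise. This determines $\phi^*$. We try every fiber and test each resulting assignment against $\varphi$.

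**Step 7: running time.** For each table of counts, the construction and decoding take time
$$\mathrm{poly}(N)\,|\Gamma|^{C_d}=2^{O(N\log b/b)+O_b(1)}.$$
Suppose a polynomial-time recovery algorithm exists. Run it, with a time limit, for every table of counts, and accept only if a satisfying assignment is found. This never accepts an unsatisfiable formula. It accepts a uniquely satisfiable one with probability at least $2/3-e^{-M}$.

Since $b$ is arbitrary, 3-SAT with at most one solution is then decidable in randomized time $O(2^{\epsilon N})$ for every $\epsilon>0$. Calabro et al. (2008) proved that this implies the same for unrestricted 3-SAT, which contradicts rETH. ∎

### A.5 Proof of Theorem 3

Choose $\ell=O(b)$ and $q=b^{O(1)}$ as before, now with $\eta\le R$. Let the first $d-1$ modes be $\mathbb R^{O^{d-1}}\otimes\mathbb M$ and the last be $\mathbb R^{O^d}\otimes\mathbb M$. Define an isometry on $\mathbb T_d$ by
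$$\iota(e_{\mathbf v}\otimes F_1\otimes\cdots\otimes F_d)=\bigotimes_{k<d}(e_{\mathbf v_{-k}}\otimes F_k)\otimes(e_{\mathbf v}\otimes F_d).$$
Put $\mathcal X^*=\iota T_d^*$ and $\mathscr A(\mathcal Z)=(\mathcal Z-\iota\iota^*\mathcal Z,\ \mathscr B_d\iota^*\mathcal Z)$. By (20), $\mathbf y=(0,\dots,0,1)$. The tensor $\mathcal X^*$ has norm $1$, rank $\mathbf r=(\ell^{d-1},\dots,\ell^{d-1},\ell^d)$ and $\underline\lambda=\ell^{-d/2}$.

Let $\mathcal Z$ be a unit tensor of rank at most $K\mathbf r$, and define $Q$ as in Step 4 with $S=[d-1]$. The last mode records $\mathbf v$, so $\iota^*Q\iota=D^2$ holds exactly, where $D_{k,\mathbf o}^2$ is the compression of $Q_k$ to $e_{\mathbf o}\otimes\mathbb M$. By polar decomposition, $\iota^*\mathcal Z=\iota^*Q\mathcal Z$ is compressible. Lemma 5 gives $R_{K\mathbf r}\le R$.

Any fixed rank-$\mathbf r$ tensor $\mathcal X^0$ of norm at most $1$ satisfies $\|\mathcal X^0-\mathcal X^*\|\le2\ell^{d/2}\underline\lambda$. Steps 6 and 7 turn an algorithm with exponent $a$ into one for 3-SAT with at most one solution, with running time $2^{O((a+1)N\log b/b)}$.

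By rETH and Calabro et al. (2008), this is impossible for some fixed $b$. That choice of $b$ fixes $\mathbf r$ and $C=2\ell^{d/2}$. ∎

## Appendix B. Additional Lemmas

**Lemma 6 (Scalar-invariant Sets with Many Differences).** Let $A\subseteq\Gamma$ be nonempty and $\mathbb F^\times$-invariant. Suppose at least $\gamma|A|^2$ pairs in $A^2$ have their difference in $A$, where $\gamma>0$. Put $\varkappa=2^{14}\gamma^{-6}$. If $q>\varkappa^5+1$, then some subspace $L$ satisfies $|A\cap L|\ge\max(|A|,|L|)/\varkappa$.

**Proof.** The probability measure $\nu=|\widehat{1_A}|^2/|A|$ satisfies
$$\nu(z^\perp)=\frac1q+\frac{q-1}q\cdot\frac{|A\cap(A+z)|}{|A|}.$$
Hence $\mathbb E_{z\in A}\,\nu(z^\perp)\ge\gamma$. Moreover, the set $G=\{z:\nu(z^\perp)\ge\gamma^2/12\}$ has at most $24|A|/\gamma^2$ elements.

Call $(z,z')\in A^2$ *bad* if $\nu(z^\perp\cap z'^\perp)<\gamma^2/12$. Draw $y\sim\nu$ and set $A'=A\cap y^\perp$. Then
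$$\mathbb E\big[|A'|^2-6\,\#\{\text{bad pairs in }A'\}\big]\ge\gamma^2|A|^2/2.$$
Fix $y$ for which $|A'|\ge\gamma|A|/2$ and at most $|A'|^2/6$ pairs in $A'$ are bad. Let $B$ consist of the points of $A'$ with at most $|A'|/3$ bad partners in $A'$. Then $B$ is $\mathbb F^\times$-invariant and $|B|\ge\gamma|A|/4$.

Any $z,z'\in B$ have at least $|A'|/3$ common partners $z''$ that are bad for neither. For each of them, both $z-z''$ and $z'-z''$ lie in $G$. Therefore
$$|B+B|=|B-B|\le3|G|^2/|A'|\le\varkappa|B|.$$
Plünnecke's inequality states that $|B+B|\le\varkappa|B|$ implies $|jB|\le\varkappa^j|B|$ for the $j$-fold sumset $jB$ (Tao and Vu, 2006, Section 6.5).

For $z\in4B$, the $q-1$ translates $tz+B$ with $t\ne0$ lie in $5B$. Two of them must meet, so $z\in2B$. Thus $L=2B$ is a subspace. Finally, $z+z\in L$ for each $z\in B$, so $B\subseteq L$. ∎

**Lemma 7 (Random Cores).** Let $d\ge3$, let $M$ be a power of $4$, and let $\psi$ be a nontrivial additive character of $\mathbb F_M$. For independent uniform signs $g(z)$, $z\in\mathbb F_M^d$, define
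$$\mathcal C_a(z)=M^{-d/2}g(z)\,\psi\big(a(z_1z_2+z_3)\big),\qquad a\in\mathbb F_M.$$
These tensors are rational and orthonormal. With probability at least $1-e^{-M}$, the bound
$$\Big|\langle\mathcal C_a,(A_1\otimes\cdots\otimes A_d)\mathcal C_{a'}\rangle-1\{a=a'\}\prod_k\frac{\operatorname{tr}A_k}M\Big|\le\frac{C_d}{\sqrt M}$$
holds simultaneously for all $a,a'$ and all matrices of either of the following kinds:

(i) all $A_k$ are contractions;

(ii) one $A_k$ equals $Myy^\top$ for a unit vector $y$, and the others are identities.

**Proof.** The character $\psi$ takes values $\pm1$, and orthonormality follows by summing over $z_3$. The inner product is a quadratic form $g^\top Gg$ with mean
$$\mathbb E_z\Big[\psi\big((a+a')(z_1z_2+z_3)\big)\prod_kA_k(z_k,z_k)\Big].$$
For $a=a'$, this is the stated product. For $a\ne a'$, it is at most $M^{-1/2}$ in absolute value in case (i), because the matrix $\psi((a+a')z_1z_2)$ has spectral norm $\sqrt M$. In case (ii), it is zero unless $k=3$, and then at most $1/M$ in absolute value.

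The Hanson-Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(|g^\top Gg-\mathbb E\,g^\top Gg|>t\big)\le2\exp\big(-c\min\{t^2/\|G\|^2,\ t/\|G\|_{\rm op}\}\big).$$
Both $\|G\|^2$ and $\|G\|_{\rm op}$ are at most $M^{-d}$ in case (i), and at most $M^{1-d}$ in case (ii). Take $t=CM^{-1/2}$ with $C\ge1$. Since $d\ge3$, the probability is at most $2e^{-cCM^2}$ and $2e^{-cCM}$, respectively.

In case (i), the deviation is multilinear in the $A_k$. Its supremum is at most twice its maximum over a product of $1/(2d)$-nets of the spectral-norm ball, which has at most $(4d+1)^{dM^2}$ elements. In case (ii), the deviation is a quadratic form in $y$, and a $1/4$-net of size $9^M$ suffices. A union bound over the nets and over $a,a'$, with $C$ large in terms of $d$, completes the proof. ∎
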